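# Single-Pass Pure Exploration for Max-Quantile Bandits: A Tight Trade-off between Samples and Arm Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC selection of the $r$ arms with the largest $\lambda$-quantiles, when $K$ arms arrive in a single stream and only $m$ past arms can be kept for further sampling. For $K\ge 2r$, $\epsilon\le\lambda(1-\lambda)/4$ and $\delta\le 1/(4r)$, we determine the worst-case sample complexity up to universal constants. For $m<r$ it is $K\lambda(1-\lambda)\epsilon^{-2}(\ln(1/\delta)+\ln^{(m+1)}K)$, where $\ln^{(j)}$ is the $j$-fold iterated logarithm. For $m\ge r$ the iterated logarithm disappears. This separates quantiles from bounded means, for which no past arm needs to be kept. We also find the trade-off for rewards on a known scale of $D\ge K^2$ values. The upper bounds extend to every criterion that can be estimated from a single arm with constant confidence.

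## 1 Introduction

In pure exploration for multi-armed bandits, an agent samples from $K$ unknown reward distributions, called arms, in order to select the best ones. The classical criterion is the mean. In the max-quantile problem it is the $\lambda$-quantile, the largest value that the reward reaches with probability at least $\lambda$. The tolerance $\epsilon$ is placed on the level $\lambda$, so no assumption on the distributions is needed.

Szörényi et al. [14] studied this problem in the PAC framework. David and Shimkin [4] identified the role of the factor $\lambda(1-\lambda)$. In the worst case over the distributions, their lower bound is of order $K\lambda(1-\lambda)\epsilon^{-2}\ln(1/\delta)$, and their upper bound is of order $K\lambda\epsilon^{-2}\ln(K/\delta)$ up to a doubly logarithmic term. They left the logarithmic gap open. Later work refined the definition of the arm gaps [7, 13] and treated one-bit feedback [10]. These upper bounds also contain $\ln K$, and the algorithms need every arm to remain available.

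When the arms are numerous and arrive one after another, only a few can be kept. Assadi and Wang [2] studied this streaming model for means. They attained the optimal sample complexity with one stored arm when the gap is known, and with $O(\log^*K)$ stored arms in the PAC setting. Maiti et al. [12] gave algorithms that trade memory for an iterated logarithm. Jin et al. [8] showed that no such trade is needed for means of rewards in $[0,1]$. They select $r$ arms with $O(K\epsilon^{-2}\ln(r/\delta))$ samples while holding only the arriving arm.

In this paper we show that quantiles behave differently. For $K\ge2r$, $\epsilon\le\lambda(1-\lambda)/4$ and $\delta\le1/(4r)$, the worst-case sample complexity of selecting $r$ arms in one pass with $m$ stored arms is

$$
\Theta\left(\frac{K\lambda(1-\lambda)}{\epsilon^2}\Big(\ln\frac1\delta+\mathbf 1\{m<r\}\,\ln^{(m+1)}K\Big)\right), \tag{1}
$$

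with universal constants. For the best arm, the term $\ln K$ is therefore necessary if no arm can be revisited, and one stored arm removes it. For the best two arms, the overhead is $\ln K$ with no stored arm and $\ln\ln K$ with one, and it vanishes with two. If the rewards lie on a known scale of $D\ge K^2$ values, (1) holds with $\min\{K,\frac12\log_2D\}$ inside the iterated logarithm.

The difference from means comes from the size of estimation errors. A mean is rarely overestimated by much. An overestimated quantile can be arbitrarily large, and can hide every later arm. An algorithm that tolerates such errors can be applied to the outputs of any estimator, so our upper bounds extend to other selection criteria.

Several ingredients have precedents. Geometrically shrinking tolerances come from Median Elimination [5], which can also be adapted to remove $\ln K$ when memory is unlimited. Making a long-serving arm harder to displace, and promoting winners through a hierarchy of blocks, are ideas of [2] (see also [12]). Iterated logarithms also measure the cost of few adaptive rounds [1]. Our hard instances nest the binary-search sequences that make thresholds hard to learn online [11].

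Section 2 defines the model and Section 3 proves the lower bound. Section 4 gives the matching algorithms. Section 5 treats other criteria and matroid constraints, and Section 6 concludes.

## 2 Model Definition

The arms are numbered $1,\dots,K$ in order of arrival. Arm $k$ yields i.i.d. real rewards, independently of the other arms. The distributions and their order are arbitrary but fixed in advance. Let $S_k(x)$ be the probability that a reward of arm $k$ is at least $x$.

**Definition 1.** *The $\lambda$-quantile of arm $k$ is $Q_k(\lambda)=\max\{x:S_k(x)\ge\lambda\}$.*

**Definition 2.** *An algorithm with memory $m$ may sample the current arm and the stored arms, in any order. Before it moves to the next arm, it stores at most $m$ of them and discards the rest. A discarded arm cannot be sampled again. The algorithm stops almost surely and returns a set $\hat A$ of $r$ indices.*

The algorithm may be randomized, knows all parameters, and may remember all its observations. It may return the index of a discarded arm. Its sample complexity is $E[T]$, where $T$ is the total number of samples.

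**Definition 3.** *An algorithm is $(\epsilon,\delta)$-correct if, on every instance, with probability at least $1-\delta$,*

$$
\min_{a\in\hat A}Q_a(\lambda-\epsilon)\ \ge\ \max_{k\notin\hat A}Q_k(\lambda). \tag{2}
$$

For $r=1$ this is the criterion of [4]. Throughout the paper we assume

$$
w\triangleq\lambda(1-\lambda),\qquad 0<\epsilon\le w/4,\qquad 0<\delta<1,\qquad K\ge2r .
$$

Let $\ln^{(0)}x=x$ and $\ln^{(j+1)}x=\max\{1,\ln(\ln^{(j)}x)\}$. If the rewards are restricted to a known scale of $D\ge K^2$ values, let $K_D=\min\{K,\frac12\log_2D\}$. For unrestricted rewards, let $K_D=K$.

## 3 Lower Bound

**Theorem 1.** *Let $\delta\le1/(4r)$, and let the rewards be unrestricted or restricted to a scale of $D\ge K^2$ values. For every $(\epsilon,\delta)$-correct algorithm with memory $m$ there is an instance, with at most two reward values per arm, on which*

$$
E[T]\ \ge\ c\,\frac{Kw}{\epsilon^2}\Big(\ln\frac1\delta+\mathbf 1\{m<r\}\ln^{(m+1)}K_D\Big),
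$$

*where $c>0$ is a universal constant.*

On our instances, exactly $r$ arms have a $(\lambda-\epsilon)$-quantile that reaches the $r$-th largest $\lambda$-quantile. The bound therefore also holds for this weaker notion of correctness, which is the analogue of the one in [8].

*Example 1.* Let $r=1$ and $m=0$. Each arm pays the midpoint of a current interval with probability either $\lambda$ or $\lambda-2\epsilon$, and pays a low value otherwise. After an arm of the first kind, the stream continues in the upper half of the interval. After one of the second kind, it continues in the lower half.

When an arm looks good, the algorithm cannot know whether the stream will now go up. If the stream goes down, that arm must be told apart from about $K/2$ others with high values, and it can no longer be sampled. So every good arm must be tested on arrival to error probability about $1/K$. The proof nests $m+1$ such searches.

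*Proof (Theorem 1).* We use three kinds of arms.

- A *heavy* arm with value $u>0$ pays $u$ with probability $\lambda$, and $-1$ otherwise.
- A *light* arm with value $u>0$ pays $u$ with probability $\lambda-2\epsilon$, and $-1$ otherwise.
- A *filler* in position $k$ always pays $-1/(k+1)$.

At both levels $\lambda$ and $\lambda-\epsilon$, their quantiles are $u$, $-1$ and $-1/(k+1)$ respectively. Each instance will have at least $r$ fillers, and its heavy arms will have distinct values. The correct set is then unique and contains no light arm.

The Bernoulli divergence satisfies $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$. Hence the divergence between a heavy and a light arm with the same value is at most $\kappa\triangleq8\epsilon^2/w$, in either direction. Only the order of the values matters below, so they can be mapped into any large enough scale.

*Step 1: the confidence term.* Take $K-r$ light arms with value $1$, followed by $r$ fillers. A given light arm is returned with probability at most $\delta$. If it is made heavy, it is returned with probability at least $1-\delta$. By the change-of-measure inequality of [9, Lemma 1], its expected number of samples in the original instance is at least $\mathrm{KL}(\delta,1-\delta)/\kappa\ge\ln(1/(2.4\delta))/\kappa$. Since $\delta\le1/4$, this gives $E[T]\ge K\ln(1/\delta)/(6\kappa)$.

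It remains to prove a bound of order $K\ln^{(m+1)}K_D/\kappa$ when $m<r$ and $\ln^{(m+1)}K_D\ge48$.

*Step 2: parameters.* Let $\gamma=\frac13\ln^{(m+1)}K_D-8$, so that $\gamma\ge\frac16\ln^{(m+1)}K_D\ge1$. Starting from $L_{-1}=1$, define for $h=0,\dots,m$

$$
q_h=\frac{2^{-h}}{32},\qquad \gamma_h=2^h\gamma L_{h-1},\qquad n_h=\Big\lceil\frac{e^{\gamma_h}}{q_h^2}\Big\rceil,\qquad L_h=n_hL_{h-1},\qquad \tau_h=\frac{q_h\gamma_h}{\kappa}.
$$

We have $L_0\le e^{\gamma+8}$, so $L_0^3\le\ln^{(m)}K_D$. For $h\ge1$ we have $L_{h-1}\ge\max\{1024,2^h\gamma\}$. This gives $L_h\le2^{11}L_{h-1}^3\exp(L_{h-1}^2)$, and hence $L_h^3\le\exp(L_{h-1}^3)$. By induction,

$$
4L_m\le L_m^3\le K_D\le K. \tag{3}
$$

*Step 3: a random instance.* A *sequence of type $h$* consists of $n_h$ groups. Each group is one arm, its *head*, followed by a sequence of type $h-1$. Sequences of type $-1$ are empty. A head has the type of its sequence, and it is an *ancestor* of the other arms in its group.

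A sequence is generated inside an open interval $I$, one group at a time:

1. Split $I$ into three equal open parts $I_1<I_2<I_3$. The value of the head is the common endpoint of $I_2$ and $I_3$.
2. Generate the inner sequence of the group inside $I_1$.
3. Toss an independent coin. With probability $1-q_h$, make the head heavy and replace $I$ by $I_3$. With probability $q_h$, make it light and replace $I$ by $I_2$.

A sequence of type $m$ has $L_m$ heads of type $0$ and at most $2L_m$ arms. The stream consists of $J=\lfloor K/(4L_m)\rfloor$ independent sequences of type $m$, generated in $(0,1),(1,2),\dots$, followed by at least $K/2$ fillers. By (3), $JL_m\ge K/8$.

The value of a head is determined by the earlier coins in its sequence of type $m$. Over all outcomes of the coins, the number of reward values is thus at most $J2^{2L_m}+K+1\le K2^{K_D}$. This is at most $D$ when the scale is finite.

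By induction along the stream, when a group starts with interval $I$, every earlier heavy arm other than an ancestor of its head has value at most $\inf I$. If the head is light, the rest of its group and all later groups of its sequence have values below that of the head.

Now fix an instance $\omega$ and one of its sequences, of type $h$. Let $\omega^0$ be obtained by replacing all arms after this sequence by fillers. For a light head $k$ of the sequence, let $\omega^k$ be $\omega^0$ with arm $k$ made heavy. In $\omega^k$, only ancestors of $k$ can have a larger quantile than $k$, and there are at most $m\le r-1$ of them. Therefore

$$
P_{\omega^k}(k\in\hat A)\ge1-\delta,\qquad\qquad\sum_{k\text{ light}}P_{\omega^0}(k\in\hat A)\le r\delta\le1. \tag{4}
$$

*Step 4: few heavy heads are discarded cheaply.* An algorithm that stops early is regarded as discarding all arms from then on. For a head $k$ of type $h$, let $E_k$ be the event that $k$ is sampled at most $\tau_h$ times and is discarded before the first arm after its group arrives.

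The event $F=E_k\cap\{k\in\hat A\}$ is determined by the first $\lfloor\tau_h\rfloor$ rewards of arm $k$, together with randomness that has the same law under $\omega^k$ and $\omega^0$. The divergence between the two laws of these data is at most $\tau_h\kappa$. Apply the variational inequality $E_Pf\le\mathrm{KL}(P,P')+\ln E_{P'}e^f$ to $f=\gamma_h\mathbf 1_F$. This gives

$$
\gamma_hP_{\omega^k}(F)\le\tau_h\kappa+e^{\gamma_h}P_{\omega^0}(F).
$$

Using (4) and $\gamma_h\ge1$, we obtain

$$
P_{\omega^k}(E_k)\le\delta+q_h+e^{\gamma_h}P_{\omega^0}(k\in\hat A). \tag{5}
$$

The probability of $E_k$ depends only on the arms up to the end of the group of $k$. Among these arms, the coin of $k$ affects only whether $k$ is heavy. Averaging over the random instance therefore gives

$$
P(E_k\mid k\text{ heavy})=E\big[P_{\omega^k}(E_k)\mid k\text{ light}\big].
$$

Sum this over the $n_h$ heads of the sequence. Each is light with probability $q_h$, so (4) and (5) yield

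$$
\sum_kP(E_k\mid k\text{ heavy})\le n_h(\delta+q_h)+\frac{e^{\gamma_h}}{q_h}\le n_h(\delta+2q_h). \tag{6}
$$

*Step 5: the memory bound.* Choose a head $t$ of type $0$ uniformly at random. With its ancestors it forms a chain of $m+1$ arms, whose member of type $h$ is uniform among the $JL_m/L_{h-1}$ heads of that type. Let $\pi_h$ be the probability that this member is sampled more than $\tau_h$ times.

When arm $t+1$ arrives, some member $k$ of the chain has been discarded. If its type is $h$, then it is light, or it is heavy and $E_k$ holds, or it was sampled more than $\tau_h$ times. By (6),

$$
1\le\sum_{h=0}^m(3q_h+\delta+\pi_h)\le\frac3{16}+\frac14+\sum_{h=0}^m\pi_h .
$$

So $\sum_h\pi_h\ge1/2$. Since $\tau_h/L_{h-1}=\gamma/(32\kappa)$ for every $h$,

$$
E[T]\ge\sum_{h=0}^m\frac{JL_m}{L_{h-1}}\tau_h\pi_h\ge\frac{K\gamma}{512\kappa}.
$$

Some fixed instance attains at least this average. The larger of this bound and that of Step 1 is at least half their sum. □

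## 4 Algorithms

We give an algorithm for $m\ge r$, an algorithm for arbitrary $m$, and a refinement of the latter for finite scales. All three examine an arm in the same way. Fix an integer $b\ge100r^2/\delta$, and for $i\ge0$ let

$$
N=\Big\lceil\frac{96\,w\ln b}{\epsilon^2}\Big\rceil,\qquad\rho_i=b^{2^i},\qquad\lambda_i=\lambda-\epsilon+2^{-i}\epsilon,\qquad\theta_i=\frac{\lambda_i+\lambda_{i+1}}2 .
$$

When arm $k$ arrives, it is sampled $N$ times. Its *claim* $v_k$ is the $\lceil\theta_0N\rceil$-th largest reward, and is never revised. Arms are *ranked* by their claims, with ties broken in favour of the earlier arm.

For $i\ge1$, *test $i$* draws $8^iN$ new rewards from the arm. The arm passes if at least a fraction $\theta_i$ of them are at least $v_k$. An arm takes its tests in order, each at most once, and takes none after a failure. The tests become both longer and more lenient, so an arm that passes one is unlikely to fail a later one.

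### 4.1 The Claim-and-Test Algorithm

The first algorithm keeps $r$ arms. Before it discards the lowest-ranked candidate, it tests the arms that outrank it. The number of tests depends on the distance in the stream between the two arms.

**Algorithm 1** Claim-and-Test

1. Set $b=\lceil100r^2/\delta\rceil$ and $M=\emptyset$. Perform steps 2–4 for each arriving arm, and then return $M$.
2. Compute the claim of the arm and add it to $M$. If $|M|\le r$, go to the next arm. Otherwise let $k$ be the lowest-ranked arm in $M$.
3. For $i=1,2,\dots$ in turn, give test $i$ to each $j\in M$ with $|j-k|>\rho_{i-1}$ that has not yet taken it. At the first failure, discard the failing arm and go to the next arm.
4. If no arm failed, discard $k$.

**Theorem 2.** *Algorithm 1 has memory $r$, is $(\epsilon,\delta)$-correct, and satisfies*

$$
E[T]\le2KN=O\Big(\frac{Kw}{\epsilon^2}\ln\frac{2r}\delta\Big).
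$$

The algorithm does not use $K$, and the arms it returns are still stored. A long stream may contain many false claims, and the algorithm may accept many of them. The proof shows that those near the eventual winners are exposed in time.

*Proof (Theorem 2).* Suppose that the rewards for all claims and tests are drawn in advance. Let $d_k\in\{0,1,\dots,\infty\}$ be the number of tests that arm $k$ would pass before its first failure. The pairs $(v_k,d_k)$ are independent across arms.

Call arm $k$ *sound* if $d_k=\infty$, and let $R$ be the set of sound arms. Write $\mathrm{Top}_r(U)$ for the $r$ highest-ranked arms of a set $U$, or for $U$ itself if it is smaller. Let $A=\mathrm{Top}_r(R)$. By Lemma 2 below, there is an event $G$ of probability at least $1-\delta/2$ on which $|A|=r$, the set $A$ satisfies (2), and

$$
\text{there are no }k\in A,\ j\text{ and }i\ge0\text{ with }|j-k|\le\rho_i\text{ and }i\le d_j<\infty. \tag{7}
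$$

An arm $k\in A$ never fails a test. Suppose it is discarded in step 4. Then $r$ arms in $M$ outrank it, so one of them, $j$, is not sound. Arm $j$ has passed tests $1,\dots,i$, where $i\ge0$ is the least index with $|j-k|\le\rho_i$. This contradicts (7). Hence the algorithm returns $A$ on $G$.

We now count the executions of test $i\ge1$, and write $\rho=\rho_{i-1}$. There are at most $r$ executions per arrival.

Suppose an arrival includes test $i$ and ends in a failure. Then the discarded arm $j$ has $i-1\le d_j<\infty$. By Lemma 1 below, the expected number of such arrivals is at most $2K/\rho^2$.

At any other arrival that includes test $i$, the arm $k$ is discarded. If $j$ takes test $i$ at that arrival, the earlier of $j$ and $k$ has been stored for more than $\rho$ arrivals. At most $rK/\rho$ arms are stored that long. Each of them accounts for at most one execution in the role of $j$, and at most $r$ in the role of $k$.

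Since $\rho\ge b^i\ge100^ir^2$, the expected number of executions is at most

$$
\frac{2rK}{\rho^2}+\frac{(r+1)rK}{\rho}\le\frac{3r^2K}\rho\le\frac{3K}{100^i}.
$$

Therefore $E[T]\le KN\big(1+3\sum_{i\ge1}(0.08)^i\big)\le2KN$. □

**Lemma 1.** *For every arm $k$:*

1. *$P(v_k<Q_k(\lambda))\le b^{-2}$.*
2. *$P(i\le d_k<\infty)\le2\rho_i^{-2}$ for every $i\ge0$.*
3. *Almost surely, $d_k=\infty$ implies $v_k\le Q_k(\lambda-\epsilon)$.*

*Proof.* Both $\lambda_i$ and $\lambda_{i+1}$ are at distance $\eta_i=2^{-i-2}\epsilon$ from $\theta_i$. A Bernoulli variable with either mean has variance at most $5w/4$. By Bernstein's inequality, the average of $8^iN$ such variables deviates by $\eta_i$ or more in a given direction with probability at most $\exp(-8^iN\eta_i^2/(3w))\le\rho_i^{-2}$.

Binomial laws are stochastically increasing in their mean. So, in $8^iN$ draws, each of the following has probability at most $\rho_i^{-2}$:

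- (a) a given event of probability at least $\lambda_i$ has frequency below $\theta_i$;
- (b) a given event of probability at most $\lambda_{i+1}$ has frequency at least $\theta_i$.

Let $X$ be a reward of arm $k$. Part 1 is (a) with $i=0$ and the event $\{X\ge Q_k(\lambda)\}$. Next, for all $i\ge0$,

$$
P\big(d_k\ge i,\ S_k(v_k)<\lambda_{i+1}\big)\le\rho_i^{-2}. \tag{8}
$$

For $i\ge1$, this is (b) applied to test $i$, conditionally on $v_k$. For $i=0$, the inequality $S_k(v_k)<\lambda_1$ means $v_k>Q_k(\lambda_1)$, and we apply (b) to the event $\{X>Q_k(\lambda_1)\}$.

If instead $S_k(v_k)\ge\lambda_{i+1}$, then by (a) the conditional probability of failing some test after the $i$-th is at most $\sum_{i'>i}\rho_{i'}^{-2}\le\rho_i^{-2}$. With (8), this proves part 2. Part 3 follows by letting $i\to\infty$ in (8), because $\lambda_{i+1}>\lambda-\epsilon$. □

**Lemma 2.** *With probability at least $1-\delta/2$, the set $A=\mathrm{Top}_r(R)$ has $r$ elements and satisfies (2), and (7) holds.*

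*Proof.* Let $U$ consist of $r+1$ arms with the largest $\lambda$-quantiles. By Lemma 1, except with probability $3(r+1)/b^2$, every $k\in U$ is sound and has $v_k\ge Q_k(\lambda)$. In that case $|A|=r$. The largest $\lambda$-quantile outside $A$ is attained at some $k\in U\setminus A$, and for every $a\in A$,

$$
Q_a(\lambda-\epsilon)\ge v_a\ge v_k\ge Q_k(\lambda).
$$

This is (2).

For (7), fix $i\ge0$ and an offset $s\ne0$. If arm $k+s$ is not sound, then $A=\mathrm{Top}_r(R\setminus\{k+s\})$. The latter set is independent of $d_{k+s}$, and is always contained in $\mathrm{Top}_{r+1}(R)$. Hence

$$
\begin{aligned}
P\big(\exists k\in A:\ i\le d_{k+s}<\infty\big)&\le\sum_kP\big(k\in\mathrm{Top}_r(R\setminus\{k+s\})\big)\,2\rho_i^{-2}\\
&\le2\rho_i^{-2}\,E|\mathrm{Top}_{r+1}(R)|\le2(r+1)\rho_i^{-2}.
\end{aligned} \tag{9}
$$

Summing over $0<|s|\le\rho_i$ and over $i$ gives at most $8(r+1)/b$. The total failure probability is at most $9(r+1)/b\le18r/b\le\delta/2$. □

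### 4.2 The Tiered Algorithm

With $m<r$, some returned arms must be discarded early. The second algorithm tests only the best arm of each block of the stream. If that arm fails, the whole block is rejected.

The algorithm has a parameter $n$, which here equals $K$. Set

$$
b=\big\lceil\max\{100r^2/\delta,\ (\ln^{(m)}n)^4\}\big\rceil,\qquad i_0=0,\qquad B_h=\rho_{i_h},\qquad i_{h+1}=\big\lceil\tfrac14\log_2B_h\big\rceil .
$$

The numbers $y_h=B_h^{1/4}$ satisfy $y_0>3$ and

$$
y_{h+1}=y_0^{\,2^{i_{h+1}}}\ge3^{y_h}. \tag{10}
$$

So the $B_h$ are increasing powers of $b$. Let $p$ be the least index with $B_p\ge n$.

For $0\le h<p$, cut the stream into consecutive *blocks of tier $h$*, each of length $B_h$ except possibly the last. These partitions are nested. Single arms are the blocks of tier $-1$, and the whole stream is the only block of tier $p$. Each block has a *list* of at most $r$ indices with their claims. The highest-ranked arm on the list is its *leader*.

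**Algorithm 2** Tiered Claim-and-Test

1. On arrival, compute the claim of the arm. The arm forms the list of its block of tier $-1$. All other lists start empty.
2. For $h=-1,\dots,p-1$, if a block of tier $h$ has just ended and its list is nonempty, give its leader those of the tests $1,\dots,i_{h+1}$ that it has not yet taken.
   - If the leader fails, erase the list.
   - Otherwise, merge the list into that of the enclosing block of tier $h+1$, keeping the $r$ highest-ranked entries.
3. Store only the leaders of the unfinished blocks of tiers $0,\dots,p-1$, and go to the next arm.
4. At the end, return the list of tier $p$, padded arbitrarily if it is too short.

**Theorem 3.** *For every $m\ge0$, Algorithm 2 with $n=K$ has memory $m$, is $(\epsilon,\delta)$-correct, and always satisfies*

$$
T\le9KN=O\Big(\frac{Kw}{\epsilon^2}\Big(\ln\frac{2r}\delta+\ln^{(m+1)}K\Big)\Big).
$$

*Proof.* We have $y_0\ge\ln^{(m)}n$, so (10) gives $y_h\ge\ln^{(m-h)}n$ for $h\le m$. Hence $B_m\ge n$ and $p\le m$. The leader of a merged list is one of the two previous leaders, so every arm to be tested is available.

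For $0\le h<p$ there are at most $2K/y_h^4$ blocks of tier $h$. Since $2^{i_{h+1}}\le2y_h$, testing one leader costs at most $\frac87\,8^{i_{h+1}}N\le10y_h^3N$ samples. By (10), $T\le KN(1+20\sum_h1/y_h)\le9KN$.

For correctness, assume the event $G$ of Lemma 2. Call an arm *high* if it ranks at least as high as the lowest arm of $A$. A high arm outside $A$ is not sound. We prove the following by induction on the tier.

(∗) *If a block meets $A$, the high arms on its final list are exactly the arms of $A$ in that block.*

This is clear for tier $-1$. Consider a block of tier $h+1$ that contains some $k\in A$. Its length is at most $\rho_{i_{h+1}}$.

If a sub-block meets $A$, then by (∗) its leader is in $A$, so its list is merged. If a sub-block misses $A$ but has a high arm on its list, then its leader $j$ is high and not sound. Merging this list would require $i_{h+1}\le d_j<\infty$, contrary to (7).

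So the high arms that are merged are exactly the arms of $A$ in the block. There are at most $r$ of them, so none is dropped. This proves (∗), and at tier $p$ it shows that the algorithm returns $A$. □

### 4.3 The Tiered Algorithm on a Finite Scale

Identify the scale with $\{0,\dots,D-1\}$ and let $n=\lceil\log_2D\rceil+1$. If $n\ge K$, we use Algorithm 2 as above. Otherwise we use it with this $n$, and change only the merges into the list $M$ of tier $p$.

Consider the dyadic intervals of $\{0,\dots,2^{n-1}-1\}$. Each value lies in $n$ of them. The algorithm *marks* intervals, and $a(I)$ denotes the index of the current arm when $I$ is marked. Initially only the full interval is marked, with $a(I)=0$.

**Algorithm 3** Merge rule for a block of tier $p-1$ with leader $j$

1. If $M$ has $r$ entries that all outrank $j$, erase the list of the block and skip steps 2–3.
2. Let $I$ be the smallest marked interval that contains $v_j$. Test $j$ up to the least $i$ with $\rho_i\ge B_p\,(j-a(I))$.
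3. If $j$ fails, erase the list. Otherwise merge the list into $M$, and mark every unmarked interval that contains a claim in $M$.

**Theorem 4.** *On a known scale of $D\ge K^2$ values, the modified algorithm has memory $m$, is $(\epsilon,\delta)$-correct, and satisfies*

$$
E[T]=O\Big(\frac{Kw}{\epsilon^2}\Big(\ln\frac{2r}\delta+\ln^{(m+1)}K_D\Big)\Big).
$$

*Proof.* We have $\min\{n,K\}\le4K_D$, so it suffices to treat $n<K$ and to show that $E[T]=O(KN)$. The memory bound is unchanged. Write $B=B_p$, so that $B\ge\max\{n,b\}$.

*Correctness.* On $G$, statement (∗) holds up to tier $p-1$. The output is therefore $A$ unless some high leader that is not sound passes step 2. Let $j$ be the first such leader, and let $I$ be its interval.

The interval $I$ contains the claim of an arm in $A$. This is clear for the full interval. Otherwise $I$ contains both $v_j$ and the claim of an arm that entered $M$ earlier. If that arm is high, it belongs to $A$. If it is not, the lowest claim in $A$ lies between its claim and $v_j$.

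For $s\ge1$, let $H_{j,s}$ be the event that some interval marked at time $j-s$ contains the claim of an arm in $\mathrm{Top}_r(R\setminus\{j\})$. This event is independent of $d_j$. For fixed $s$, it holds for at most $(r+1)n$ indices $j$, because at most that many intervals contain a claim from $\mathrm{Top}_{r+1}(R)$. As in (9), the probability that $G$ holds and such a leader exists is at most

$$
\sum_{s\ge1}(r+1)n\,\frac2{(Bs)^2}\le\frac{4(r+1)}b\le\frac\delta2 .
$$

*Sample complexity.* By Lemma 1, tests on arms that are not sound cost at most $KN\sum_{i\ge1}2\cdot8^i\rho_{i-1}^{-2}=O(KN)$ in expectation. Tests with $i\le i_p+3$ cost $O(KN)$, by the count in Theorem 3. It remains to bound the longer tests on sound leaders, all of which enter $M$.

Suppose such a leader $j$ uses the interval $I$. From time $a(I)$ until the arrival of $j$, either $I$ is the full interval or it contains a claim in $M$. Indeed, if the arm that caused its marking has left $M$, the lowest claim in $M$ lies between that arm's claim and $v_j$. At any time, at most $rn$ intervals have this property.

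An interval with more than one point is used by at most two such leaders, since each use marks a new half. A one-point interval is used by at most $r$, by the tie-breaking rule. Summing over these leaders,

$$
\sum_j\big(j-a(I)\big)\le2r\cdot rnK\le B^2K .
$$

Test $i$ is given only if $B(j-a(I))>\rho_{i-1}$. For $i\ge i_p+4$ we have $\rho_{i-1}\ge B^8$. So the number of sound leaders that take test $i$ is at most $B^3K/\rho_{i-1}\le K/\sqrt{\rho_{i-1}}\le K/10^i$. These tests cost at most $KN\sum_i(0.8)^i=O(KN)$. □

For $\delta\le1/(4r)$ we have $\ln(2r/\delta)\le2\ln(1/\delta)$. Theorems 1–4 therefore establish (1) and its version for finite scales.

## 5 Other Criteria and Constraints

The max-quantile problem makes no distributional assumption, so its rewards may themselves be estimates of another quantity.

**Corollary 1.** *Suppose that a known procedure turns $n_0$ samples of any arm $k$ into a number that lies in an unknown interval $[l_k,u_k]$ with probability at least $2/3$. Then one pass suffices to find, with probability at least $1-\delta$, a set $\hat A$ of $r$ arms with $\min_{a\in\hat A}u_a\ge\max_{k\notin\hat A}l_k$. The expected number of samples is $O(n_0K\ln(2r/\delta))$ with memory $r$, and $O(n_0K(\ln(2r/\delta)+\ln^{(m+1)}K))$ with any memory $m$.*

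*Proof.* Treat independent outputs of the procedure as rewards, and take $\lambda=2/3$ and $\epsilon=1/18$. Then $l_k\le Q_k(\lambda)$ and $Q_k(\lambda-\epsilon)\le u_k$. Apply Theorems 2 and 3. □

This covers additive or relative estimates of heavy-tailed means, conditional values-at-risk and variances, whenever such a procedure exists. Nothing is assumed about the output when the procedure fails.

Algorithm 1 also extends to matroid constraints, which Chen et al. [3] studied for means with unlimited memory.

**Corollary 2.** *Let the arms form a known matroid of rank $r$. There is an algorithm with memory $r$ and $E[T]=O(Kw\epsilon^{-2}\ln(2r/\delta))$ that, with probability at least $1-\delta$, returns a basis $\hat A$ with the following property. For every basis $A'$ and every $i$, the $i$-th largest $(\lambda-\epsilon)$-quantile in $\hat A$ is at least the $i$-th largest $\lambda$-quantile in $A'$.*

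*Proof.* In Algorithm 1, discard an arm only when the new arm creates a circuit in $M$. Choose $k$, and the arms to be tested, within this unique circuit. Then $M$ stays independent, and the count of samples is unchanged.

In Lemma 2, let $A$ be the greedy basis of $R$ for the ranking by claims. Let $U$ be a greedy basis for the true $\lambda$-quantiles. Deleting an arm from $R$ changes $A$ only if that arm is in $A$, and then brings in at most one new arm. So (9) holds with $2r$ in place of $r+1$, and the failure probability is still at most $18r/b$.

On the good event $U\subseteq R$, so $A$ has rank $r$. No arm of $A$ is the lowest in a circuit of sound arms. By (7), none is discarded, and hence $\hat A=A$. Finally, the sorted weights of a greedy basis dominate those of every other basis term by term [6]. Apply this to $A$ and $U$ with the claims as weights, and to $U$ and $A'$ with the true quantiles. Since $v_a\le Q_a(\lambda-\epsilon)$ on $A$ and $v_k\ge Q_k(\lambda)$ on $U$, the property follows. □

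## 6 Conclusion

We determined, up to universal constants, the worst-case sample complexity of selecting the $r$ best quantile arms in one pass, for every memory size. The result holds for $K\ge2r$, $\epsilon\le\lambda(1-\lambda)/4$ and $\delta\le1/(4r)$. Each stored arm replaces the overhead by its logarithm, and the $r$-th removes it.

Our bounds do not adapt to the arm gaps, as those of [4] do. The gap-dependent trade-off between samples, memory and passes is left open. So are matching lower bounds for $\delta>1/(4r)$ and the case of scales with fewer than $K^2$ values.
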